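# Proximal indirect comparison without an invariant proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal indirect comparison transports a treatment effect between randomized trials despite unmeasured effect modifiers. It needs a proxy whose law given the modifiers is the same in both trials, which can fail when enrolment depends on the proxy or the assay changes. We allow both distortions: the proxy may have an unknown bounded main effect on the log odds of participation, and may be recorded on an unknown increasing scale. Given a complete auxiliary proxy in each trial, two-sided overlap and an outcome bridge, we reduce identification to the symmetries of an observable linear space. Under selection alone, these symmetries are the positive best unbiased estimators of the measurement model, and the effect is identified for every bounded proxy with independent additive error. Under both distortions, it is identified for continuous modifiers in a nonparametric model of bounded errors with sharp edges and nondegenerate odds ratios. For finitely many latent classes and a regular scalar proxy, it is identified outside one explicit family. In the finite-class case, under smoothness and rank conditions, we give a root-$n$ asymptotically normal estimator.

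## 1 Introduction

An indirect comparison carries the effect of a treatment from the trial that studied it to the population of another trial. Unmeasured effect modifiers are its main threat. Su et al. (2026) showed that the resulting bias can be removed with two proxies, building on Miao et al. (2018) and Cui et al. (2024). Their adjustment proxy must be invariant: given the modifiers and covariates, it has the same law in both trials.

Invariance is hard to defend for the variables that trials collect. The application of Su et al. uses glycated haemoglobin, glucose and insulin, measured five to six years apart. Such biomarkers influence who is enrolled, and their assays change. Either mechanism moves the distribution of the proxy, and the method reads that movement as a shift in the hidden modifiers. In Experiment 8 of Su et al., shifting the proxy by one unit in one trial roughly doubles the estimated effect.

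We show that invariance can be dropped in several classes of models. Both a selection function and a recalibration of the proxy can be learned nonparametrically, although the law of the modifiers also changes in an unknown way. No validation sample is used, and no observed variable is assumed invariant.

The idea is to split each trial into subgroups by an auxiliary variable, and to take the linear span of the subgroup laws of the proxy. A shift in the hidden modifiers changes these laws but preserves their span. Selection and recalibration move the span. They can therefore be recovered unless the span has a symmetry, and most of our work goes into deciding when it has one.

## 2 Indirect comparison with a distorted adjustment proxy

The source trial, $S=1$, compares treatments $A=1$ and $A=0$. The target trial, $S=0$, compares $A=-1$ and $A=0$. Write $E_s$ and $P_s$ for expectation and probability in trial $s$. Comparing the two active treatments reduces to finding
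$$\theta=E_0\{Y(1)-Y(0)\}.$$
Let $\tilde Y=(2A-1)Y/e(A)$, where $e$ is the known assignment probability in the source, and suppose $E_1\tilde Y^2<\infty$. Measured covariates are suppressed. All identification results apply conditionally on them.

Let $U$ denote the unmeasured modifiers. The adjustment proxy $W$ takes values in a product of intervals $I\subset\mathbb R^d$. Let $W^*$ be its value on the scale of the source, so that $W=W^*$ when $S=1$. We observe $(A,Y,W,Z)$ in the source and $(W,Z)$ in the target. The auxiliary proxy $Z$ may be a different variable in the two trials.

A *distortion* is a pair $(g,a)$. The *drift* $g:I\to I$ acts on each coordinate by an increasing homeomorphism. The *selection function* $a$ is measurable and bounded away from zero and infinity. A distortion acts on finite signed measures by weighting and then mapping:
$$(D_{g,a}\mu)(B)=\int_{g^{-1}(B)}a\,d\mu .$$
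Fix a group $\mathcal D$ of admissible distortions. The main choices are $\mathcal D_{\rm sel}$, where $g$ is the identity, $\mathcal D_{\rm drift}$, where $a$ is constant, and the full group $\mathcal D_{\rm both}$.

**Assumption 1** (Transportability). For some function $\tau$,
$$E_1(\tilde Y\mid U,W,Z)=\tau(U,W),\qquad E_0\{Y(1)-Y(0)\mid U,W^*\}=\tau(U,W^*).$$

Under randomization, this says that the conditional effect given $(U,W^*)$ is shared by the trials and is not further modified by $Z$ in the source.

**Assumption 2** (Proxies).

(i) $W$ and $Z$ are independent given $(U,S)$.

(ii) There are an unknown $(g,a)\in\mathcal D$ and an unknown bounded $\rho>0$ such that $W=g(W^*)$ in the target, and the target law of $(U,W^*)$ has density $\rho(u)a(w)$ with respect to its source law.

Invariance is the case of constant $a$ and $g=\mathrm{id}$. Part (ii) permits a direct effect of the proxy on participation, without interaction with $U$ on the log odds scale. It requires overlap in both directions. The laws of $Z$ given $U$ in the two trials are unrelated.

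**Assumption 3** (Relevance).

(i) For $s=0,1$ and square-integrable $v$, $E_s\{v(U)\mid Z\}=0$ implies $v(U)=0$.

(ii) Some $h\in L_2(P_1)$ satisfies $E_1[a(W)\{\tilde Y-h(W)\}\mid U]=0$.

These are the usual completeness condition and a weighted outcome bridge condition. Some second variable in the target is needed, because the target law of $W$ alone can be fitted by $a$ without any shift in $U$.

## 3 Recovering the distortion

### 3.1 Proximal identifiability

Let $L_s$ be the closed linear span, in total variation, of the measures $P_s(W\in\cdot\,,Z\in B)$. It is determined by the observed law.

A *symmetry* is a distortion $\sigma\in\mathcal D$ with $\sigma L_1=L_1$. It is *trivial* if its drift is the identity and its selection function, evaluated at $W$, is $P_1$-almost surely a function of $U$. We call the proxy *$\mathcal D$-rigid* if every symmetry is trivial.

**Theorem 1.** *Suppose Assumptions 1–3 hold. The solutions $D\in\mathcal D$ of*
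$$DL_1=L_0 \tag{1}$$
*are exactly the compositions $D_{g,a}\sigma$ with $\sigma$ a symmetry. If the proxy is $\mathcal D$-rigid and $(\tilde g,\tilde a)$ is any solution, then*
$$E_1[\tilde a(W)\{\tilde Y-h(W)\}\mid Z]=0 \tag{2}$$
*has a solution $h\in L_2(P_1)$, and every such solution gives*
$$\theta=E_0\,h\{\tilde g^{-1}(W)\}. \tag{3}$$
*In that case all full data laws that satisfy Assumptions 1–3 and produce the same observed law have the same $\theta$.*

All proofs are in the Supplementary Material. The next three theorems establish rigidity. Their hypotheses concern only the true source law. They are not imposed on competing explanations of the data, and (1)–(3) do not use them. Assumptions 2 and 3(i) remain in force, and $K_u$ denotes the source law, or density, of $W$ given $U=u$.

### 3.2 Selection on the proxy

Regard $\{K_u\}$ as a statistical model with parameter $u$. Call a bounded $m(W)$ a *best unbiased estimator* if $\operatorname{var}_1(m\mid U)\le\operatorname{var}_1(f\mid U)$ almost surely for every bounded $f(W)$ with the same conditional mean.

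**Theorem 2.**

1. *For arbitrary $U$, a selection function $m$ is a symmetry if and only if $m(W)$ is a best unbiased estimator. Hence the proxy is $\mathcal D_{\rm sel}$-rigid if and only if every best unbiased estimator has zero variance given $U$.*

2. *Suppose $W=\mu(U)+\varepsilon$ in the source, with $\mu(U)$ and $\varepsilon$ bounded and $\varepsilon$ independent of $U$. Then the proxy is $\mathcal D_{\rm sel}$-rigid.*

3. *Suppose $W=(U+\varepsilon_1,U+\varepsilon_2)$ in the source, where $U,\varepsilon_1,\varepsilon_2$ are real and independent, and the errors have densities and nowhere vanishing characteristic functions. Then the proxy is rigid for the group of selection functions $a_1(w_1)a_2(w_2)$.*

Part 2 holds in every dimension. It allows dependent error components and an arbitrary joint selection function, and it needs no smoothness. Part 3 allows unbounded errors, with each measurement affecting participation directly.

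Part 1 gives nonuniqueness of the outcome bridge a use. If the operator $h\mapsto E_1\{h(W)\mid Z\}$ is injective, as Su et al. assume for their asymptotic theory, every selection function is a symmetry. The information about $a$ lies in the null space of that operator.

**Example.** Let $U\in\{1,2\}$ have effects $\tau=(1,-1)$, and let $W$ have three levels, with $K_1=(3,2,1)/6$ and $K_2=(1,2,3)/6$. Take equally likely source classes, $\rho=(3/2,1/2)$ and $a=(3/5,1,5/3)$. The target class probabilities are $(41,19)/60$, so $\theta=11/30$.

The target law of $W$ is $(3,4,5)/12=(K_1+3K_2)/4$. Both observed bridge equations of Su et al. are solvable, and their formula returns $-1/2$. However, the source subgroups satisfy $p_1-2p_2+p_3=0$, while the target subgroups satisfy $\tfrac53p_1-2p_2+\tfrac35p_3=0$. The ratios of these coefficients recover $a$, and (3) returns $11/30$.

### 3.3 Selection and drift with continuous modifiers

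**Assumption 4** (Bounded errors). In the source, $U$ has support $[0,1]^d$, and
$$K_u(w)=\prod_{j=1}^d e^{\psi_j(u_j,w_j)}\,1\{l_j(u_j)\le w_j\le r_j(u_j)\},\qquad I=\prod_j[l_j(0),r_j(1)].$$
Here $l_j<r_j$ are $C^1$ with positive derivatives, and $\psi_j\in C^2(\mathbb R^2)$. For each $j$, the function
$$\lambda_j(w)=\int_0^1|\partial_u\partial_w\psi_j(u,w)|\,1\{l_j(u)<w<r_j(u)\}\,du$$
has positive integral over every nondegenerate subinterval of $[l_j(0),r_j(1)]$.

All these functions are unknown. The errors may be biased, heteroscedastic and nonadditive. Independent additive Gaussian errors, truncated at any finite level, are one example.

**Theorem 3.** *Under Assumption 4 the proxy is $\mathcal D_{\rm both}$-rigid. If also $d=1$, Assumption 1 holds, and $\tau$ is bounded and Lipschitz in $u$ uniformly in $w$, then Assumption 3(ii) holds automatically.*

The mixed derivative of $\psi_j$ is a local log odds ratio. Selection leaves it unchanged, and drift carries $\lambda_j(w)\,dw$ along as a measure. The proxy thus has an intrinsic scale on which the two trials can be aligned.

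Some condition on $\lambda_j$ is necessary. Let $K_u$ be uniform on $[u,u+1]$, and take $g(w)=w+0.1\sin(2\pi w)$ and $a=g'$. Then $D_{g,a}K_u=K_{g(u)}$, so this distortion cannot be distinguished from replacing $U$ by $g(U)$ in the target.

### 3.4 Finitely many latent classes

Now let $U\in\{1,\dots,k\}$, $k\ge2$, with positive class probabilities and linearly independent $K_1,\dots,K_k$. Independence makes Assumption 3(ii) automatic. For $I=[0,1]$, say that $L_1$ is of *polynomial type* if its densities are
$$\{\beta\cdot(p\circ\xi):p\text{ a polynomial of degree less than }k\}$$
for some continuous $\beta>0$ and some increasing homeomorphism $\xi$ of $[0,1]$.

**Theorem 4.** *In the finite-class model:*

1. *If each coordinate of $W$ has full support, the proxy is $\mathcal D_{\rm drift}$-rigid.*

2. *If the $K_u$ have continuous densities with positive sum on $I$, every symmetry in $\mathcal D_{\rm sel}$ is constant.*

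3. *Suppose $I=[0,1]$, the densities are positive and $C^k$, and neither their Wronskian nor $(K_2/K_1)'$ has a zero. Then the proxy is $\mathcal D_{\rm both}$-rigid if and only if $L_1$ is not of polynomial type.*

In part 3, two classes always give polynomial type. With three classes, polynomial type requires the curve $w\mapsto P_1(U=\cdot\mid W=w)$ to lie on a conic. An additional hidden class can therefore restore identification.

The exceptions reflect nonidentifiability in the full model.

**Proposition 1.** *In the finite-class model, let Assumptions 1–3 hold, let $\tau$ depend only on $u$, and let $P_0(U=u\mid Z)$ be bounded away from zero. Suppose rigidity fails, either for $\mathcal D_{\rm sel}$ or for $\mathcal D_{\rm both}$ under the conditions of Theorem 4(3). Let $\pi$ be the vector of target class probabilities. Then there is a matrix $Q\ne\mathrm{Id}$ such that an observationally equivalent law, satisfying Assumptions 1–3, has target effect $\pi^{\rm T}Q\tau$. Thus $\theta$ is not identified unless $\pi^{\rm T}(Q-\mathrm{Id})\tau=0$.*

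### 3.5 Connections to other approaches

Su et al. (2026) and Tsai et al. (2024) assume that a proxy has an invariant conditional law. Zhou (2027) works with aggregate data and assumes an invariant conditional mean. Yu et al. (2025) and Rakshit et al. (2025) allow some proxies of a confounder to be invalid, provided enough others are valid. Here every proxy may be invalid, and the restriction is on the form of the violation. The corresponding issue in psychometrics is measurement invariance (Meredith, 1993).

Several ingredients have precedents. For categorical $W$ and selection alone, (1) is a blind gain calibration problem (Balzano and Nowak, 2007), and Li et al. (2017) study such problems up to transformation groups. The covariance criterion behind Theorem 2(1) is classical (Lehmann and Scheffé, 1950), as is the algebra of best unbiased estimators (Bahadur, 1957). What we add is its role in separating observed from hidden selection.

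Bondesson (1975) used zeros of transforms to study such estimators in location families. Theorem 2(3) adapts the functional equation of Kotlarski (1967). The local log odds ratio is due to Holland and Wang (1987). Theorem 4 draws on the idea of attaching a canonical density to a finite-dimensional function space (Lewis, 1978), and on the curves with projective symmetries of Klein and Lie (1871).

## 4 Asymptotic theory for target parameter estimation

Consider the finite-class model with known $k$, $I=[0,1]$ and no further covariates. We have independent random samples of sizes $n_0$ and $n_1$, where $n=n_0+n_1$ and $n_0/n$ has a limit in $(0,1)$.

Choose bounded features $b_s(Z)\in\mathbb R^k$, with first component one, such that the vectors $E_s\{b_s(Z)\mid U=u\}$ are linearly independent. With $p_s$ the density of $W$, put
$$f_s(w)=E_s\{b_s(Z)\mid W=w\}p_s(w),\qquad y(w)=E_1\{b_1(Z)\tilde Y\mid W=w\}p_1(w).$$
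Thus $p_s$ is the first component of $f_s$. For a $k\times k$ matrix $M$, define
$$\bar f_0=\frac{f_0}{p_0},\qquad \bar f_M=\frac{Mf_1}{(Mf_1)_1},\qquad \bar y_M=\frac{(My)_1}{(Mf_1)_1}.$$
The two scales are aligned through the following functions.

| $\mathcal D$ | $R_0(w)$ | $R_M(x)$ |
|---|---|---|
| $\mathcal D_{\rm sel}$ | $w$ | $x$ |
| $\mathcal D_{\rm drift}$ | $\int_0^wp_0\big/\int_0^1p_0$ | $\int_0^x(Mf_1)_1\big/\int_0^1(Mf_1)_1$ |
| $\mathcal D_{\rm both}$ | $(\bar f_0)_2(w)$ | $(\bar f_M)_2(x)$ |

Let $\gamma_M(w)$ minimize $|R_M(x)-R_0(w)|$ over $x\in[0,1]$, and set
$$\Psi_M(t)=\int_0^t(\bar f_0-\bar f_M\circ\gamma_M)\,dw,\qquad \theta_M=\int_0^1(\bar y_M\circ\gamma_M)\,p_0\,dw .$$

**Assumption 5** (Regularity).

(i) $\tilde Y$ is bounded, $f_0,f_1,y\in C^4[0,1]$, $p_0,p_1,R_0'>0$, and $g$ is a $C^1$ diffeomorphism.

(ii) If $\mathcal D=\mathcal D_{\rm both}$, the conditions of Theorem 4(3) hold, and an identity
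$$Gf_1+vf_1'=\alpha f_1, \tag{4}$$
with a constant matrix $G$ and continuous scalar functions $v,\alpha$, forces $v=0$.

Part (ii) is a rank condition on the observed source law, and it excludes polynomial type. It holds, for example, for class densities proportional to $1$, $1+w$ and $1+w^2+w^4$; see §S6.

The components of $f_s$ form a basis of $L_s$. By (1), there are $c_0>0$ and an invertible $M_0$ of unit Frobenius norm such that
$$(f_0\circ g)\,g'=c_0\,a\,M_0f_1. \tag{5}$$
Estimate $(f_0,f_1,y)$ by orthogonal series estimators in the space of cubic splines with $J\asymp n^{1/6}$ equal pieces. Hats denote substitution of these estimates. Let $\hat M$ minimize $\|\hat\Psi_M\|_{L_2[0,1]}$ over matrices of unit norm satisfying
$$|\det M|\ge c,\quad (M\hat f_1)_1\ge c,\quad \hat R_M'\ge c,\quad \max_{x\in\{0,1\}}|\hat R_M(x)-\hat R_0(x)|\le n^{-1/4}.$$
Here $c>0$ is any fixed constant for which the population versions of the first three inequalities are strict at $M_0$. Put $\hat\theta=\hat\theta_{\hat M}$.

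**Theorem 5.** *In this finite-class setting, suppose Assumptions 1–3 and 5 hold for one of the three groups. There are bounded functions $\phi_0,\phi_1$ of the observed data $O$, with $E_s\phi_s=0$, such that*
$$\hat\theta-\theta=\sum_{s=0}^1\frac1{n_s}\sum_{i:S_i=s}\phi_s(O_i)+o_P(n^{-1/2}).$$
*In particular, $n^{1/2}(\hat\theta-\theta)$ is asymptotically normal with mean zero.*

The parametric rate is therefore retained when both the selection function and the recalibration are unknown functions.

## 5 Discussion

Recording an auxiliary proxy in the target trial makes invariance refutable, since invariance implies $L_0=L_1$. For a rigid proxy, it also allows the distortion to be corrected.

The results have limits. They exclude interaction between the proxy and the modifiers in the log odds of participation, and hard eligibility limits that differ between the trials. They do not cover a single measurement of a continuous modifier with untruncated Gaussian error, which is the simulation design of Su et al. For continuous modifiers we prove identification only, and rates remain open. We do not claim that the estimator of §4 is efficient, or that its normal approximation is uniform near models with a symmetry.

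# Supplementary material

## S1 Proof of Theorem 1

A bounded $f$ annihilates $L_s$ exactly when $E_s\{f(W)\mid Z\}=0$. By Assumptions 2(i) and 3(i), this is equivalent to $E_s\{f(W)\mid U\}=0$. By Hahn–Banach, $L_s$ consists of all measures that are dominated by the law of $W$ in trial $s$ and annihilated by
$$\mathcal N_s=\{f\text{ bounded}:E_s(f(W)\mid U)=0\}.$$
In particular, if $u\mapsto K_u$ is continuous in total variation, then $L_1$ is the closed span of the $K_u$ over the support of $U$.

By Assumption 2(ii), $f\in\mathcal N_0$ if and only if $a\cdot(f\circ g)\in\mathcal N_1$. Also, $D_{g,a}$ maps the source law of $W$ to a measure equivalent to the target law. Hence $D_{g,a}L_1=L_0$. The description of all solutions follows because $\mathcal D$ is a group.

If $h$ satisfies Assumption 3(ii), then
$$\theta=E_1\{\rho(U)a(W)\tilde Y\}=E_1\{\rho(U)a(W)h(W)\}=E_0\,h\{g^{-1}(W)\}. \tag{S1}$$
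By Assumptions 1 and 2(i), the left side of (2) is $E_1\{v(U)\mid Z\}$, where $v(U)=E_1[\tilde a(W)\{\tilde Y-h(W)\}\mid U]$. So (2) is equivalent to $v=0$.

Under rigidity, $\tilde g=g$ and $\tilde a(W)/a(W)$ is a positive function of $U$. Thus (2) is equivalent to the equation in Assumption 3(ii), and (S1) gives (3).

Finally, the distortion and bridge of any competing law solve (1) and (2). By (S1) applied to that law, its target effect is the right side of (3). ∎

## S2 Proof of Theorem 2

*Part 1.* For bounded $m$, duality shows that $mL_1\subset L_1$ is equivalent to $m\mathcal N_1\subset\mathcal N_1$. This says that $E_1(mf\mid U)=0$ for all $f\in\mathcal N_1$. Expanding $\operatorname{var}_1(m+tf\mid U)$ for rational $t$ shows that it holds exactly when $m$ is best unbiased.

The bounded $m$ with $mL_1\subset L_1$ form a uniformly closed algebra containing the constants. If a selection function $m$ belongs to it, polynomial approximation shows that $m^t$ does too, for every real $t$. Taking $t=-1$ gives $mL_1=L_1$. Every member of the algebra becomes a selection function after adding a constant, which proves the second assertion.

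*Part 2.* We use Krein's theorem (Rosenblum and Rovnyak, 1994, Ch. 6) in the following form. Suppose a nonzero entire function $F$ is a quotient of bounded analytic functions in each of the half-planes $\operatorname{Re}t>0$ and $\operatorname{Re}t<0$. Then $F$ is of exponential type, and its type equals $\limsup\log|F(t)|/|t|$ as $|t|\to\infty$ along the real axis.

Let $m$ be a symmetry. Fix $z\in\mathbb Q^d$ and a coordinate $j$, and define
$$\Phi(t)=E\,e^{z^{\rm T}\varepsilon+t\varepsilon_j},\qquad \Phi_u(t)=E\big[m\{\mu(u)+\varepsilon\}\,e^{z^{\rm T}\varepsilon+t\varepsilon_j}\big].$$
Suppose $t_0$ is a complex zero of $\Phi$ of order $q$. For $i<q$, the function $w_j^i\exp(z^{\rm T}w+t_0w_j)$ is bounded on the support of $W$, and its conditional mean is
$$\partial_t^i\{e^{z^{\rm T}\mu(u)+t\mu_j(u)}\Phi(t)\}\big|_{t=t_0}=0 .$$
By part 1, its product with $m$ also has conditional mean zero. Hence $\Phi_u$ vanishes to order at least $q$ at $t_0$. There are countably many choices of $(z,j,t_0)$, so this holds for all of them outside one null set of $u$.

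For such $u$, the quotient $F=\Phi_u/\Phi$ is entire. Multiplying numerator and denominator by $e^{\mp Ct}$, where $C\ge|\varepsilon_j|$, verifies the hypothesis of Krein's theorem. On the real axis, $0<F\le\sup m$. So $F$ has type zero and is bounded on a line, and the Phragmén–Lindelöf principle makes it constant.

Consequently $E[m\{\mu(u)+\varepsilon\}e^{z^{\rm T}\varepsilon}]/Ee^{z^{\rm T}\varepsilon}$ takes one value $c(u)$ at all rational $z$, and hence at all real $z$. Uniqueness of Laplace transforms gives $m(W)=c(U)$.

*Part 3.* Let $\chi_1,\chi_2$ be the characteristic functions of the errors. For $\nu\in L_1$ with Fourier transform $\hat\nu$, the ratio $\hat\nu(x_1,x_2)/\{\chi_1(x_1)\chi_2(x_2)\}$ depends only on $x_1+x_2$. Indeed, this holds for each $K_u$ and passes to the closed span. If $\nu$ is a product probability measure, this function of one variable is continuous, Hermitian and multiplicative, so it equals $e^{ivx}$ for a real $v$. Thus $\nu=K_v$, where $K_v$ is defined by translation for all real $v$.

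Let $m=m_1m_2$ be a symmetry, and fix $u$ in the support of $U$. For every $t$, the normalization of $m^tK_u$ is a product law in $L_1$. Writing $q$ for the density of $\varepsilon_1$ and $T=\log m_1$, we obtain
$$q\{w-v(t)\}=e^{tT(w)-c(t)}q(w-u)$$
with $v$ continuous. If $v$ is constant, then $T$ is constant almost surely given $U=u$.

Otherwise the range of $v$ contains an interval. The set $\{q>0\}$ is then invariant under small translations, so $q>0$ almost everywhere. For distinct $v,v'$ inside the interval, $\log q(\cdot-v)-\log q(\cdot-v')$ is a nonconstant member of $\operatorname{span}\{1,T\}$, and so are its small translates. This two-dimensional space is therefore translation invariant:
$$T(\cdot+x)=\alpha_xT+\beta_x .$$
Translation preserves the bounded essential range of $T$, so $|\alpha_x|=1$. Since $\alpha_x=\alpha_{x/2}^2$, we get $\alpha_x=1$ and then $\beta_x=0$. This makes $T$ constant, a contradiction. The same argument applies to $m_2$. ∎

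## S3 Proof of Theorem 3

First take $d=1$, drop the index $j$, and call $J_u=[l(u),r(u)]$ a *window*.

**Lemma S1.** *There is a constant $C$ such that, for all $f\in L_1$ and $u\in[0,1]$,*
$$\Big\|f-K_u\int f\Big\|_1\le C\int_{I\setminus J_u}|f| .$$
*Moreover, every Lipschitz function $\kappa$ on $[0,1]$ has the form $\kappa(u)=\int HK_u$ with $H$ bounded.*

*Proof.* The map $u\mapsto K_u$ is Lipschitz in total variation. By density, it suffices to treat $f=\int_0^1K_vV'(v)\,dv$ with $V\in C^1$ and $V(0)=0$. Then $\int f=V(1)$.

Put $t_-=r^{-1}[\max\{l(t),r(0)\}]$. For some $\eta>0$ we have $t_-\le(t-\eta)_+$. Where $t_->0$, its derivative in $t$ is bounded away from zero. Integration by parts gives
$$f\{l(t)\}=e^{\psi\{t,l(t)\}}V(t)-e^{\psi\{t_-,l(t)\}}V(t_-)-\int_{t_-}^tV(v)\,\partial_ve^{\psi\{v,l(t)\}}\,dv .$$
Solve for $V(t)$, take absolute values and integrate. With $B(t)=\int_0^t|V|$, this yields, for $t\le u$,
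$$B(t)\le C\Big[\int_{w\le l(u)}|f|+B\{(t-\eta)_+\}+\int_0^tB\Big].$$
Gronwall's inequality removes the last term, and $\lceil1/\eta\rceil$ iterations remove the middle one. Arguing likewise from the right endpoint, we obtain
$$\int_0^u|V|+\int_u^1|V-V(1)|\le C\int_{I\setminus J_u}|f|. \tag{S2}$$
For Lipschitz $\kappa$,
$$\int_0^1\kappa V'-\kappa(u)V(1)=-\int_0^u\kappa'V-\int_u^1\kappa'\{V-V(1)\}. \tag{S3}$$
Take $\kappa(v)=\int HK_v$ with $|H|\le1$, and maximize over $H$. Together with (S2), this proves the first claim.

For any fixed Lipschitz $\kappa$, (S2) and (S3) give $|\int\kappa V'|\le C\|f\|_1$. By Hahn–Banach, there is a bounded $H$ with $\int Hf=\int\kappa V'$ for all $V$. Hence $\int HK_u=\kappa(u)$. ∎

Apply the second claim to $\kappa(u)=\int a(w)\tau(u,w)K_u(w)\,dw$. Then $h=H/a$ is an outcome bridge, which proves the last assertion of the theorem.

*A symmetry permutes the windows.* Let $d$ be arbitrary. Apply the inequality of Lemma S1 in coordinate $j$ to a finite combination of the $K_u$, integrate over the other coordinates, and pass to limits. It follows that any $f\in L_1$ that vanishes for $w_j$ outside a window factorizes, with the corresponding one-dimensional density as its $j$th factor.

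Thus a member of $L_1$ carried by a product of windows is a multiple of the corresponding $K_u$. No nonzero member is carried by a box with a side properly contained in a window. Every closed interval in a coordinate range either contains a window or is contained in one. Therefore the products of windows are exactly the minimal closed boxes that carry a nonzero member of $L_1$.

Let $\sigma=D_{g,m}$ be a symmetry. Both $\sigma$ and its inverse preserve this family of boxes. Hence
$$\sigma K_u=c(u)K_{\varphi(u)},$$
where each $\varphi_j=l_j^{-1}\circ g_j\circ l_j$ is an increasing homeomorphism of $[0,1]$.

*A symmetry preserves the odds ratios.* Compare the last identity at two values of $u$ that differ only in coordinate $j$, and again drop $j$. Taking likelihood ratios cancels $m$ and shows that
$$\psi(u,w)-\psi(u',w)-\psi\{\varphi(u),g(w)\}+\psi\{\varphi(u'),g(w)\}$$
is constant in $w$ on $J_u\cap J_{u'}$. This holds almost everywhere, and hence everywhere by continuity.

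Let $\Lambda$ be the finite signed measure $\partial_u\partial_w\psi\,du\,dw$ on the open band $\{0<u<1,\ l(u)<w<r(u)\}$. The map $\varphi\times g$ is a homeomorphism of this band. By the preceding display, it preserves the $\Lambda$-mass of every rectangle in the band. It therefore preserves $\Lambda$ and $|\Lambda|$.

Taking the marginal in $w$ gives $\int_{l(0)}^w\lambda=\int_{l(0)}^{g(w)}\lambda$. This integral is strictly increasing in its upper limit, so $g=\mathrm{id}$. Then $\varphi=\mathrm{id}$ and $mK_u=c(u)K_u$, so the symmetry is trivial. ∎

## S4 Proof of Theorem 4

*Part 1.* Let $\Lambda$ be the least measure that dominates $|\nu|$ for every $\nu$ in the total variation unit ball of $L_1$. Finite dimensionality gives $\Lambda\le C\sum_uK_u$, so $\Lambda$ is finite. It also dominates the law of $W$.

The drift of a symmetry permutes this unit ball, so it preserves $\Lambda$. Hence $g_j$ preserves the $j$th marginal of $\Lambda$, and the open interval between $x$ and $g_j(x)$ has marginal mass zero. Full support gives $g_j(x)=x$.

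*Part 2.* Write $K=(K_1,\dots,K_k)^{\rm T}$. A symmetry satisfies $mK=GK$ for a constant matrix $G$. Summing the components shows that $m$ has a continuous version. Its values are eigenvalues of $G$ and $I$ is connected, so it is constant.

*Part 3.* Let $\Gamma(x)$ be the point of projective space spanned by $K(x)$. Since $K_2/K_1$ is strictly monotone, $\Gamma$ is a homeomorphism onto its image.

Let $D_{g,m}$ be a symmetry. Taking likelihood ratios and using continuity gives
$$K\circ g=\alpha\,GK$$
for an invertible matrix $G$ and a continuous, nowhere zero function $\alpha$. Rescale so that $\alpha(0)=1$. Because $(K_2/K_1)'\ne0$, this identity and its analogue for $g^{-1}$ show that $g$ is a $C^k$ diffeomorphism. Put $\omega=g'(0)>0$.

By the Wronskian condition, $L_1$ has a basis $q_0,\dots,q_{k-1}$ with $q_i(x)\sim x^i$ as $x\to0$. In this basis the operator $q\mapsto(q\circ g)/\alpha$ is triangular, with eigenvalues $1,\omega,\dots,\omega^{k-1}$.

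Suppose $\omega=1$. Then $G$ is unipotent, so $G^NK(x)$ is a polynomial in $N\in\mathbb Z$. Thus $\Gamma\{g^N(x)\}$ has the same limit as $N\to\infty$ and as $N\to-\infty$. The monotone sequence $g^N(x)$ then has equal limits at both ends, so $g(x)=x$. By part 2, the symmetry is trivial.

Otherwise we may assume $\omega<1$, after inverting the symmetry. The eigenvalues are distinct, so the basis can be chosen with $q_i\circ g=\alpha\omega^iq_i$. Whenever $q_0(x)\ne0$, this gives $\Gamma\{g^N(x)\}\to\Gamma(0)$, and hence $g^N(x)\to0$. The Wronskian condition prevents $q_0$ from vanishing on an interval. By monotonicity, $g^N(x)\to0$ for all $x<1$, and consequently $q_0>0$ on $[0,1)$.

Put $t=q_1/q_0$. For $0<x<1$,
$$\frac{q_i(x)}{q_0(x)}=\lim_{N\to\infty}\{\omega^{-N}g^N(x)\}^i=t(x)^i .$$
Since $t'(0)=1$ and $t\circ g=\omega t$, the function $t$ increases strictly from $0$ to $\infty$. Set $\xi=t/(1+t)$ and $\beta=\sum_i\binom{k-1}{i}q_i$. Then
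$$q_i=\beta\,\xi^i(1-\xi)^{k-1-i}$$
on $[0,1]$. We have $\beta>0$, including at $1$, because the $q_i$ have no common zero. So $L_1$ is of polynomial type.

Conversely, suppose $L_1$ is of polynomial type. Then $\beta$ and $\beta\xi$ belong to $L_1$, so $\xi$ is $C^k$, and $(K_2/K_1)'\neq0$ forces $\xi'>0$. For $\omega>0$, define
$$\xi\circ g=\frac{\omega\xi}{1-\xi+\omega\xi},\qquad m=\frac{g'\cdot(\beta\circ g)}{\beta\,(1-\xi+\omega\xi)^{k-1}}. \tag{S4}$$
A change of variables shows that $D_{g,m}$ is a symmetry. It is nontrivial when $\omega\ne1$. ∎

## S5 Proof of Proposition 1

There are nontrivial symmetries $\sigma$ arbitrarily close to the identity as operators on $L_1$. Use $m^t$ with $t\to0$ for selection, or (S4) with $\omega\to1$.

Let $T_u$ and $T'_u$ be the normalizations of $D_{g,a}K_u$ and $D_{g,a}\sigma K_u$. Both families are bases of $L_0$. Hence $T_u=\sum_vQ_{uv}T'_v$ for an invertible $Q$ that is close to the identity and has unit row sums.

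Keep the source law, the function $\tau$ and the target law of $Z$. In the target, use the distortion $D_{g,a}\sigma$ and the class probabilities
$$P_0'(U=v\mid Z)=\sum_uP_0(U=u\mid Z)\,Q_{uv}.$$
These are positive when $\sigma$ is close enough to the identity. The law of $(W,Z)$ is unchanged, and completeness is retained because $Q$ is invertible. Assumptions 1–3 therefore hold, and the target effect is $\pi^{\rm T}Q\tau$.

If $Q=\mathrm{Id}$, then $\sigma K_u$ is proportional to $K_u$ for every $u$. For selection, this means that $\sigma$ is trivial. For (S4), it means that composition with the drift multiplies $K_2/K_1$ by a constant. Evaluation at $0$ shows that the constant is one, so the drift is the identity. Both conclusions contradict the choice of $\sigma$. ∎

## S6 Proof of Theorem 5

*The rank condition.* For polynomial type, the operator $q\mapsto(\beta/\xi')(q/\beta)'$ preserves $L_1$. This gives (4) with $v=1/\xi'$. So Assumption 5 and Theorem 4 imply, for all three groups, that the only symmetries are constant multiples of the identity.

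For the example in §4, $L_1=\operatorname{span}\{1,w,\zeta\}$ with $\zeta=w^2+w^4$, and the Wronskian is proportional to $\zeta''>0$. Identity (4) says that $q\mapsto vq'-\alpha q$ maps $L_1$ into itself. Taking $q=1$ and $q=w$, and absorbing a constant into $G$, gives $\alpha=c_1w+c_2\zeta$ and $v=\alpha w+\ell$ with $\ell\in L_1$. Taking $q=\zeta$ then gives a linear relation among
$$1,\quad w,\quad \zeta,\quad \zeta',\quad w\zeta',\quad \zeta\zeta',\quad w(w\zeta'-\zeta),\quad \zeta(w\zeta'-\zeta).$$
After $w\zeta'$ is replaced by $w\zeta'-4\zeta$, these polynomials have distinct degrees. Hence $\alpha=\ell=v=0$.

*The population equations.* By (5), $\gamma_{M_0}=g^{-1}$ and $\Psi_{M_0}=0$. The first component of (5) gives
$$c_0(M_0f_1)_1=\sum_u\rho(u)P_1(U=u)K_u .$$
Linear independence yields $c_0E_1\{(M_0b_1)_1\mid U=u\}=\rho(u)$. By Assumptions 1 and 2, $\bar y_{M_0}(x)=E_0\{\tau(U,W^*)\mid W^*=x\}$. Thus $\theta_{M_0}=\theta$.

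*The series estimators.* Let $\Delta$ be the estimation error of $(f_0,f_1,y)$. The orthogonal spline projection $\Pi$ is uniformly bounded in supremum norm (de Boor, 1976). The bias is therefore $O(J^{-4})$, and its derivative is $O(J^{-3})$. Bernstein's inequality for the B-spline coefficients gives
$$\epsilon_0:=\|\Delta\|_\infty=O_P(n^{-5/12}\log^{1/2}n),\qquad \epsilon_1:=\epsilon_0+\|\Delta'\|_\infty=O_P(n^{-1/4}\log^{1/2}n).$$
In particular, $\epsilon_0\epsilon_1=o_P(n^{-1/2})$.

For bounded $\omega$, the integral $\int\omega(\hat f_s-f_s)$ is the centred sample mean of $b_s(Z)(\Pi\omega)(W)$, plus $O(J^{-4}\|\omega\|_\infty)$. The same holds for $\hat y$, with $b_1\tilde Y$ in place of $b_s$. These integrals have second moments $O(\|\omega\|_\infty^2/n)$. Since $\Pi\omega\to\omega$ in $L_2$, each is asymptotically linear with a bounded influence function.

*Consistency.* The matrix $M_0$ is feasible with probability tending to one. Consider a subsequence on which it is feasible, $\epsilon_1\to0$ and $\hat M\to M_*$. The constraints imply that $M_*$ is invertible and that $\hat\gamma_{\hat M}$ converges uniformly to an increasing diffeomorphism $\gamma_*$ of $[0,1]$.

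Comparison with $M_0$ gives $\Psi_{M_*}=0$. Hence (5) holds for $M_*$, with drift $\gamma_*^{-1}$ and a positive continuous selection function. By the choice of $R_0$ and $R_M$, this distortion lies in $\mathcal D$. It solves (1), so it is a constant multiple of $D_{g,a}$, and $M_*=M_0$. Thus $\hat M\to M_0$ in probability.

*Expansion.* Both $\hat\Psi_M$ and $\hat\theta_M$ are unchanged by positive scaling of $M$. Write $M=M_0+H$ with $H$ orthogonal to $M_0$, and put
$$\delta=|H|+\epsilon_0,\qquad \delta_1=|H|+\epsilon_1,\qquad \gamma=g^{-1}.$$
Each of $\hat R_0$, $\hat R_M$, $\hat{\bar f}_0$, $\hat{\bar f}_M$ and $\hat{\bar y}_M$ differs from its population value at $M_0$ by a term linear in $(H,\Delta)$ and a uniform remainder $O(\delta^2)$. The derivative of each difference is $O(\delta_1)$.

Because $R_{M_0}'>0$, we have $\hat\gamma_M-\gamma=O(\delta)$ uniformly. Outside intervals of length $O(\delta)$ at the endpoints, $\hat\gamma_M$ solves $\hat R_M\circ\hat\gamma_M=\hat R_0$ exactly. There, Taylor's theorem gives
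$$\hat\gamma_M-\gamma=\frac{(\hat R_0-R_0)-(\hat R_M-R_{M_0})\circ\gamma}{R_{M_0}'\circ\gamma}+O(\delta\delta_1).$$
The end intervals contribute $O(\delta^2)$ to the remainders of the integrals. Substitution yields, uniformly in $t$,
$$\hat\Psi_M=\mathcal AH+\mathcal B\Delta+O(\delta\delta_1),\qquad \hat\theta_M-\theta=\mathcal A_\theta H+\mathcal B_\theta\Delta+O(\delta\delta_1), \tag{S5}$$
with fixed linear maps.

No derivative of $\Delta$ occurs in the linear terms. Change variables by $x=\gamma(w)$, and use Fubini's theorem in the drift case. This shows that $\mathcal B_\theta\Delta$ and $(\mathcal B\Delta)(t)$ are integrals of $\Delta$ against functions bounded uniformly in $t$. Hence $\|\mathcal B\Delta\|_{L_2}=O_P(n^{-1/2})$. For $H=o_P(1)$, the remainders in (S5) are $o_P(|H|+n^{-1/2})$.

*Injectivity of $\mathcal A$.* Suppose $\mathcal AH=0$. Then the derivative of $\bar f_M\circ\gamma_M$ in direction $H$ vanishes. This is (4) with $G=M_0^{-1}H$, where $v\circ\gamma$ is the corresponding derivative of $\gamma_M$. For $\mathcal D_{\rm sel}$ we have $v=0$ by definition, and for $\mathcal D_{\rm both}$ by Assumption 5(ii).

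For $\mathcal D_{\rm drift}$, let $F(x)=\int_0^xf_1$. For $M$ near $M_0$,
$$\int_0^w(\bar f_M\circ\gamma_M)\,p_0=\frac{MF\{\gamma_M(w)\}}{\{MF(1)\}_1}.$$
Differentiation in direction $H$ gives $(G-\kappa\,\mathrm{Id})F+vf_1=0$ for a constant $\kappa$. Here $v$ is $C^1$ and vanishes at both endpoints. Its flow $g_t$ satisfies
$$F\circ g_t=\exp\{-t(G-\kappa\,\mathrm{Id})\}F,$$
so $g_t$ is a drift symmetry. Theorem 4(1) gives $g_t=\mathrm{id}$, and $v=0$.

In every case, therefore, $Gf_1=\alpha f_1$. As in Theorem 4(2), $\alpha$ is constant, so $G$ is scalar. Thus $H$ is both parallel and orthogonal to $M_0$, and $H=0$.

*Conclusion.* We finish with the minimum distance argument of Pakes and Pollard (1989). Let $\hat H$ correspond to $\hat M$. Comparison with $H=0$ in (S5), together with injectivity, gives $\hat H=O_P(n^{-1/2})$.

Let $\tilde H=-(\mathcal A^*\mathcal A)^{-1}\mathcal A^*\mathcal B\Delta$. The normalization of $M_0+\tilde H$ is feasible with probability tending to one. Comparison with it and Pythagoras' theorem give $\hat H=\tilde H+o_P(n^{-1/2})$. Hence
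$$\hat\theta-\theta=\{\mathcal B_\theta-\mathcal A_\theta(\mathcal A^*\mathcal A)^{-1}\mathcal A^*\mathcal B\}\Delta+o_P(n^{-1/2}).$$
The leading term is the integral of $\Delta$ against a fixed bounded function, so it has the stated linear expansion. ∎
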